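# Decision DNNFs, unlike DNNFs, need conjunctions at almost every scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *weight* of a decomposable conjunction is the number of variables of its smaller input. Razgon (2025) showed that Decision DNNFs lose their FPT-sized representation of CNFs of bounded treewidth when all weights above $n^\alpha$ are forbidden. We ask which weights can be forbidden at only polynomial cost in size, no new variables being allowed.

Call $[2^j,2^{j+1})$ the $j$-th scale, and forbid a set $F$ of scales. For every $F$ we determine the exponent of the worst-case blow-up up to a constant factor. For DNNFs and d-DNNFs it is one plus the length of the longest run of consecutive scales in $F$. For Decision DNNFs it is $1+\sup_m|F\cap[m,2^m]|$. In particular, forbidding every second scale costs d-DNNFs only a polynomial, but can take a Decision DNNF from size $s$ to size $s^{\Omega(\log s)}$.

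For Decision DNNFs we also characterize, through subset sums, all sets of weights that have polynomial cost. Finally, we characterize the sets of forbidden scales under which CNFs of bounded primal treewidth keep Decision DNNFs of FPT size.

**Keywords:** Decision DNNF, imbalanced conjunction, succinctness, lower bounds

## 1 Introduction

### 1.1 Statement of the results and motivation

A Decomposable Negation Normal Form (DNNF) [3] is a circuit of conjunctions and disjunctions over literals in which the two inputs of each conjunction have no variable in common. Two well-known special cases are d-DNNFs, whose disjunctions have mutually exclusive inputs, and Decision DNNFs, whose disjunctions branch on a variable. Decision DNNFs can be viewed as read-once branching programs with added conjunction nodes.

The overall value of these nodes is understood. All of them can be removed from a circuit of size $s$ at the price of size $s^{O(\log s)}$ [1, 10], and this is tight [11]. Lai, Liu and Yin [7] studied ordered diagrams in which at most one input of a conjunction has more than a constant number of variables, and obtained a strict hierarchy in the constant. Razgon [12] replaced the constant by $n^\alpha$, for $n$ variables and fixed $\alpha<1$. He proved that Decision DNNFs with such *$\alpha$-imbalanced* conjunctions need size $n^{\Omega((1-\alpha)\sqrt k)}$ on some CNFs of primal treewidth $k$. Without the restriction, size $2^{O(k)}n$ suffices [8].

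Define the *weight* of a conjunction as the number of variables of its smaller input. The restrictions above forbid every weight beyond a threshold. They leave open whether conjunctions of one weight can do the work of conjunctions of another.

**Question 1.** Which sets of weights can be forbidden with only a polynomial increase in size?

Let $\Phi\subseteq\{2,3,\dots\}$. A circuit *avoids* $\Phi$ if none of its conjunctions has weight in $\Phi$. The *cost* of $\Phi$ for a model is the infimum of all $e$ with the following property: every circuit of the model of size $s\ge2$ has an equivalent one that avoids $\Phi$, uses no new variables, and has size at most $s^e$. If there is no such $e$, the cost is infinite.

The *scale* of a weight $\ell\ge 2$ is $\lfloor\log_2\ell\rfloor$. For $F\subseteq\{1,2,\dots\}$, let $\Phi(F)$ be the set of weights with scale in $F$. A circuit is *$F$-free* if it avoids $\Phi(F)$. Let $\mathrm{run}(F)$ be the supremum of the lengths of runs of consecutive integers in $F$, and let
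$$\mathrm{dens}(F)=\sup_{m\ge1}\,|F\cap[m,2^m]|.$$
In the next two theorems the hidden constants are absolute, and both sides may be infinite.

**Theorem 1.** *For every $F$, the cost of $\Phi(F)$ for Decision DNNFs is $\Theta(1+\mathrm{dens}(F))$. More generally, if only $G$-free Decision DNNFs have to be converted, the cost is $\Theta(1+\mathrm{dens}(F\setminus G))$.*

**Theorem 2.** *For every $F$, the cost of $\Phi(F)$ is $\Theta(1+\mathrm{run}(F))$, both for DNNFs and for d-DNNFs.*

Thus d-DNNFs can manage with every hundredth scale. Decision DNNFs can give up scales $j_1<j_2<\cdots$ at polynomial cost only if $j_{i+c}>2^{j_i}$ for a constant $c$, that is, only if the scales grow like a tower.

If the odd scales are forbidden, the blow-up of Decision DNNFs is already $s^{\Omega(\log s)}$ (Corollary 11). This is of the same order as for forbidding conjunctions altogether. By the second part of Theorem 1, Decision DNNFs with only odd scales and those with only even scales are incomparable in succinctness.

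For Decision DNNFs we can answer Question 1 for arbitrary sets of weights. Say that $\Phi$ contains a *thick sum set of order $r$* if there are positive integers $\ell_1,\dots,\ell_r$, with total $L$, such that for every nonempty subset sum $\Sigma$ all integers in $[\Sigma-r\log_2L,\ \Sigma]$ belong to $\Phi$.

**Theorem 3.** *A set $\Phi\subseteq\{2,3,\dots\}$ has finite cost for Decision DNNFs if and only if, for some $r\geq 1$, it contains no thick sum set of order $r$. The cost is then $O(r)$.*

For example, one may forbid all weights that are not multiples of a fixed number. On the other hand, there is a set of infinite cost with only $n^{o(1)}$ elements below $n$ (Remark 1).

Our last result returns to the setting of [12]. It says that a set of scales destroys the FPT size of Decision DNNFs only if it enforces imbalance for infinitely many $n$.

**Theorem 4.** *Let $F$ be a set of scales and $g(m)=\mathrm{run}(F\cap[1,m])$. Every CNF with $n$ variables and primal treewidth $k\ge1$ has an $F$-free Decision DNNF of size $2^{O(k(1+g(\log_2n)))}n$. A size bound of the form $\phi(k)\,n^{O(1)}$ holds for all CNFs, for some function $\phi$, if and only if $g(m)=o(m)$.*

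The "only if" part is deduced from the main theorem of [12].

### 1.2 Overview of the approach

By Theorem 4, the CNFs behind the earlier lower bounds stay easy when every second scale is forbidden. We use instead a function whose input describes its own decomposition. An interval of variables has a short *header*, which encodes an instruction. One possible instruction is to cut the interval at a given point and evaluate the two parts independently. A small Decision DNNF reads the header and then uses a conjunction.

Against a circuit avoiding $\Phi$, an adversary chooses the cuts so that every way of dividing the current intervals into two groups has forbidden weight. The circuit must then keep all the intervals together. As long as it does, it must remember almost every bit it has read, because an unfinished header may still point to that bit. This last step adapts the classical use of pointer functions and "mixed" functions against read-once branching programs [13, 15]. The idea of blocking a conjunction by exposing a clause $z\vee x$ comes from [12]. The matching upper bound refines the simulation of Beame, Li, Roy and Suciu [1].

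A DNNF escapes this adversary because it can guess a gate in the middle of a computation and split there. We use depth reduction [14, 9, 6] to make all splits balanced, and then assemble pieces of a permitted size. The lower bound in Theorem 2 is a short rectangle argument on a ternary tree, in the manner of [2, 11, 12].

### 1.3 Structure of the paper

Section 2 gives the background. Section 3 proves the main lower bound, with two auxiliary lemmas proved in Subsections 3.1 and 3.2. Section 4 derives Theorems 1 and 3, and Section 5 proves Theorems 2 and 4. Section 6 lists open questions. The appendix proves a lemma stated in Section 2.

## 2 Preliminaries

### 2.1 Functions and circuits

Logarithms are binary, and $[n]=\{1,\dots,n\}$. For a partial assignment $\rho$, we write $f|_\rho$ for the restriction of $f$ by $\rho$. A variable is *essential* if the function depends on it. Two functions are regarded as equal if they differ only in inessential variables. A circuit representing a function may mention only variables on which the function is defined.

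The size of a circuit $B$ is its number of nodes. For a node $u$, we write $B_u$ for the function computed at $u$ and $Var(u)$ for the set of variables occurring at or below $u$.

A *DNNF* has literals and constants as leaves, and binary gates $\wedge$ and $\vee$. The inputs of each conjunction have disjoint variable sets. It is a *d-DNNF* if no assignment satisfies both inputs of a disjunction.

A *Decision DNNF* is a DAG with one source and with sinks labelled $0$ or $1$. Every other node has two outgoing edges, possibly to the same child, and is of one of two kinds.

- A *variable node* tests a variable that does not occur below it and passes to the corresponding child.
- A *conjunction node* computes the conjunction of its children, whose variable sets are disjoint.

A Decision DNNF translates into a d-DNNF of linear size. To *query* a set of variables means to build a complete decision tree on it.

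In either model, the input of a conjunction $w$ with more variables is the *heavy* input $w'$, and the other is the *light* input $w''$. Ties are broken once and for all. The weight of $w$ is $|Var(w'')|$.

A *certificate* of a DNNF is obtained by starting at the output and keeping both inputs of each conjunction and one input of each disjunction. An assignment is accepted exactly when it satisfies all leaves of some certificate. In a d-DNNF this certificate is unique. The *heavy path* of a certificate starts at its top and takes the heavy input at each conjunction.

### 2.2 Balanced expansions

An *item* is a function $\gamma$ with a designated nonempty variable set, whose cardinality is denoted by $|\gamma|$. The next lemma is a variant of standard depth reduction.

**Lemma 5.** *Let $B$ be a DNNF of size $s$ computing a nonconstant function. There is a family of $s^{O(1)}$ satisfiable items over the variables of $B$, one of them equivalent to $B$, in which every item with $|\gamma|\ge2$ has an expansion*
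$$\gamma=\bigvee_i\ \gamma_{i,1}\wedge\gamma_{i,2}$$
*with $s^{O(1)}$ terms. The two factors of a term belong to the family, partition the variables of $\gamma$, and have at least $|\gamma|/4$ variables each. Moreover:*

1. *If $B$ is a d-DNNF, the terms of each expansion are mutually exclusive.*
2. *If $B$ is a binary tree of conjunctions over distinct variables, each expansion has one term. The variable set of each item is then a union of at most four sets of the form $Var(u)$ or $Var(u)\setminus Var(v)$.*

The proof is in the appendix.

## 3 A lower bound for Decision DNNFs avoiding a set of weights

We first isolate the property of $\Phi$ that the adversary needs.

**Definition 1.** Let $n$ be a power of two, $r\ge1$ and $\theta=120r^2\log n$. Chooser and Cutter play $r$ rounds on a collection of positive integers called *heaps*, starting with the single heap $n$. In each round Chooser picks a heap, and Cutter replaces it by two heaps with the same total.

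Cutter wins if the following holds after every round: for each partition of the heaps into two nonempty groups, all integers within distance $\theta$ of the smaller group total belong to $\Phi$. We call $\Phi$ an *$(n,r)$-trap* if Cutter has a winning strategy.

Next we define the hard function. Let $n$ be a sufficiently large power of two, and put
$$K=30\log n,\qquad d=3\log n.$$
There are $2n+2$ *instructions*: $\mathsf{accept}$, $\mathsf{reject}$, and $\mathsf{test}(i)$ and $\mathsf{cut}(i)$ for $i\in[n]$.

**Lemma 6.** *There is a map $\pi$ from $\{0,1\}^K$ to the instructions with the following property. Let $a,a'$ assign the same set of coordinates and leave at least $d$ unassigned. Let $\iota,\iota'$ be instructions, equal if $a=a'$. Then some assignment $y$ of the remaining coordinates satisfies $\pi(a\cup y)=\iota$ and $\pi(a'\cup y)=\iota'$.*

*Proof.* Choose $\pi$ uniformly at random and fix $a,a',\iota,\iota'$. There are at least $n^3$ candidates $y$. They succeed independently, each with probability at least $(2n+2)^{-2}$, so all fail with probability $e^{-\Omega(n)}$. There are at most $5^K(2n+2)^2=n^{O(1)}$ choices of $a,a',\iota,\iota'$, and the union bound applies. ∎

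Fix such a map $\pi$. We identify position $i\in[n]$ with the variable $x_i$.

**Definition 2.** A *cell* is an interval $I\subseteq[n]$ of length at least $2K$ with one end marked. Its *header* consists of the $K$ positions at the marked end, and its *tail* of the $K$ positions at the other end.

Let $A$ be a set of weights. The instruction $\mathsf{cut}(p)$ is *valid* in $I$ if the parts $I_1=\{i\in I:i\le p\}$ and $I_2=I\setminus I_1$ both have length at least $2K$, and
$$\min(|I_1|,|I_2|)-K\in A.$$
The parts are then cells, marked at the ends where they meet. Note that their two tails are the header and the tail of $I$.

The function $f_I$ on the variables of $I$ applies $\pi$ to the header. Its value is

- $1$, if the instruction is $\mathsf{accept}$;
- $x_i$, if it is $\mathsf{test}(i)$ with $i\in I$;
- $f_{I_1}\wedge f_{I_2}$, if it is a valid cut;
- $0$ otherwise.

Let $f_{n,A}=f_{[n]}$, where $[n]$ is marked at its left end.

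**Theorem 7.** *Let $n$ be a sufficiently large power of two and $A$ any set of weights.*

1. *$f_{n,A}$ has a Decision DNNF of size at most $n^{63}$ whose conjunctions all have weight in $A$.*
2. *If $\Phi\subseteq A$ is an $(n,r)$-trap, every Decision DNNF for $f_{n,A}$ that avoids $\Phi$ has size at least $n^{7r}$.*

Write $f=f_{n,A}$. The second part rests on two lemmas about the following restrictions of $f$.

**Definition 3.** Let $\rho$ be a partial assignment and $\mathcal P$ a partition of $[n]$ into cells. The pair $(\rho,\mathcal P)$ is *open* if

- $f|_\rho=\bigwedge_{I\in\mathcal P}f_I|_\rho$, and
- every cell has more than $d$ unassigned variables in its header, and at least one outside its header.

**Lemma 8.** *Let $(\rho,\mathcal P)$ be open.*

1. *Every unassigned variable is essential for $f|_\rho$. If $f|_\rho$ is a conjunction of two functions on disjoint variable sets, the unassigned variables of any one cell all lie in the same set.*
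2. *If $(\rho',\mathcal P)$ is also open and $f|_\rho=f|_{\rho'}$, then $\rho=\rho'$.*

**Lemma 9.** *Let $\Phi\subseteq A$ be an $(n,r)$-trap, and let $B$ be a Decision DNNF for $f$ avoiding $\Phi$. With every seed $\xi\in\{0,1\}^{r(K-d)}$ one can associate a node $u$, an open pair $(\rho,\mathcal P)$ and an assignment $\sigma\subseteq\rho$ so that:*

1. *distinct seeds give distinct assignments $\rho$;*
2. *$f|_\rho=B_u|_\sigma$;*
3. *at most $2n^{19r}$ different pairs $(\mathcal P,\sigma)$ occur.*

*Proof of Theorem 7.* For the first part, we build a node $[I,a]$ computing $f_I|_a$ for every cell $I$ and every assignment $a$ of its tail. The node queries the header. Each leaf of this decision tree is a sink, a test of one further variable, or a conjunction of two nodes $[I_1,a_1]$ and $[I_2,a_2]$. In the last case both new tails have known values.

The map $\pi$ is onto, so every position outside the header and the tail is tested at some leaf. By induction, $Var([I,a])$ is exactly $I$ without its tail. Hence the circuit is read-once and decomposable, and every weight equals $\min(|I_1|,|I_2|)-K$ for a valid cut. The source queries the tail of $[n]$. The size is $O(n^22^{2K})=O(n^{62})$.

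For the second part, suppose that two seeds in Lemma 9 give the same triple $(u,\mathcal P,\sigma)$. They give the same function $f|_\rho$, hence the same $\rho$ by Lemma 8, and so they are equal. There are $n^{27r}$ seeds. The number of nodes is therefore at least $n^{27r}/(2n^{19r})\ge n^{7r}$. ∎

### 3.1 Proof of Lemma 8

Let $I\in\mathcal P$. Take an unassigned variable $z$ in its header and an unassigned variable $x_i$ of $I$ outside the header. By Lemma 6, the rest of the header can be filled so that it decodes to $\mathsf{test}(i)$ when $z=0$ and to $\mathsf{accept}$ when $z=1$. Fill all other headers so that they decode to $\mathsf{accept}$, and assign the remaining variables other than $z,x_i$ arbitrarily.

This turns $f|_\rho$ into $z\vee x_i$. That function depends on both variables and is not a conjunction of a function of $z$ and a function of $x_i$. Since this holds for all such pairs $z,x_i$, the first statement follows.

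For the second statement, comparing essential variables shows that $\rho$ and $\rho'$ have the same domain. Suppose they differ at a variable $x_i$ of a cell $I$. We use Lemma 6 to choose a common completion.

Fill every header other than that of $I$ so that it decodes to $\mathsf{accept}$ under both assignments. If $\rho$ and $\rho'$ differ on the header of $I$, make it decode to $\mathsf{accept}$ under $\rho$ and to $\mathsf{reject}$ under $\rho'$. Otherwise make it decode to $\mathsf{test}(i)$ under both. In either case $f|_\rho\ne f|_{\rho'}$. ∎

### 3.2 Proof of Lemma 9

Fix a winning strategy for Cutter, and note that $\theta=4r^2K$. Separating one heap from all the others in Definition 1 gives two facts. Every heap exceeds $\theta$. After a round, all integers within $\theta$ of the smaller new heap belong to $\Phi$.

Given a seed, we walk down $B$. We maintain a node $u$, a pair $(\rho,\mathcal P)$, and a position of the game whose heaps correspond to the cells from left to right. Each assigned variable is either *seeded* or *forced*. The invariants are:

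- **(a)** $(\rho,\mathcal P)$ is open and $f|_\rho=B_u|_\rho$.
- **(b)** Every forced variable lies in the tail of a cell of $\mathcal P$.
- **(c)** For each $i$, the total length of the first $i$ cells exceeds the total of the first $i$ heaps by a number in $[0,2rK]$.

We start at the source, with the empty assignment and the single cell $[n]$. A step is one of the following.

1. If $u$ tests an assigned variable, follow the corresponding edge.
2. If $u$ tests an unassigned variable, give it the next bit of the seed, call it seeded, and follow the edge. If the header of some cell now has exactly $d$ unassigned variables, cut that cell as described below.
3. If $u$ is a conjunction, move to the child whose variable set contains all unassigned variables.

The walk stops after the step that uses the last bit of the seed.

**There are at most $r$ cuts.** By (b), a header that triggers a cut contains exactly $K-d$ seeded variables. After the cut it is a tail, and it remains a tail forever. The triggering headers are therefore pairwise disjoint, so there are at most $r$ of them.

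Each cut will force $d$ variables, so at most $rK$ variables are ever assigned. By (c), every cell is longer than $\theta-2rK\ge(r+1)K$. Hence every cell always has an unassigned variable outside its header.

**Cutting a cell $I$.** Let Chooser pick the heap of $I$, and put the two heaps of Cutter's answer in its place. Let $p^*$ be the total of the heaps up to and including the first new one. Consider the $r+1$ disjoint windows
$$(p-K,\,p+K],\qquad p=p^*,\ p^*+2K,\ \dots,\ p^*+2rK.$$
There are at most $r(K-d)$ seeded variables, so some window contains fewer than $K-d$ of them. Take the first such $p$.

Cutting at $p$ preserves (c), so the length of each part is within $2rK$ of its heap. Both parts thus have length at least $2K$. Also, $\min(|I_1|,|I_2|)-K$ is within $2rK+K\le\theta$ of the smaller new heap, and so lies in $\Phi\subseteq A$. Hence $\mathsf{cut}(p)$ is valid.

By Lemma 6, we can assign the last $d$ variables of the header so that it decodes to $\mathsf{cut}(p)$. Take the first such assignment, call these variables forced, and replace $I$ by $I_1,I_2$. Invariant (b) is preserved. The new headers are the two halves of the chosen window. They contain no forced variables and fewer than $K-d$ seeded ones, so (a) is preserved too.

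**Step 3 is possible.** By Lemma 8, the unassigned variables of each cell belong to one child of $u$. Suppose that both children receive a cell.

The number of variables of a child differs from the total length of its cells by at most $rK$, the bound on the number of assigned variables. By (c), that length differs from the total of the corresponding heaps by at most $2r^2K$, since there are at most $r$ boundaries between cells. Thus the weight of $u$ is within $2r^2K+rK\le\theta$ of the smaller total in a partition of the heaps. The weight then belongs to $\Phi$, a contradiction.

So one child contains all unassigned variables. The other is constant under $\rho$, and the constant is $1$ because $f|_\rho$ is not identically zero. Hence (a) is preserved.

**The three statements.** The function $f|_\rho$ is never constant, so the walk never reaches a sink and uses the whole seed. Walks for two different seeds agree until the first differing bit, and then give one variable different values. This proves the first statement.

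Let $\sigma$ be the forced part of the final assignment. Every seeded variable was tested on the way to $u$, so it is not in $Var(u)$. Therefore $B_u|_\rho=B_u|_\sigma$, which proves the second statement.

The pair $(\mathcal P,\sigma)$ is determined by listing, for each cut, the point $p$, the forced positions within the header, and their values. The number of possibilities for one cut is at most
$$n\binom Kd2^d\le n\,(10e)^{3\log n}\,n^3\le n^{19}.$$
There are at most $2n^{19r}$ lists of length at most $r$. ∎

## 4 The cost for Decision DNNFs

### 4.1 Proof of Theorem 1

**Lemma 10.** *Let $n=2^\nu$ with $\nu\ge480$, and let $q=|F\cap[4\log\nu,\ \nu-3]|\ge1$. Then $\Phi(F)$ is an $(n,\lceil q/3\rceil)$-trap.*

*Proof.* Put $r=\lceil q/3\rceil$ and $t_0=n$. Taking every third of the $q$ scales gives powers of two $t_1,\dots,t_r$ with $\log t_j\in F$ and $t_j\le t_{j-1}/8$. Moreover,
$$\theta\le120\nu^3\le\nu^4/4\le t_r/4.$$

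Give the initial heap the number $0$. In round $j$, Cutter takes a new heap of size $\frac32t_j$ from the chosen heap and numbers it $j$. The remainder keeps its old number. The amounts taken after round $j$ add up to at most $\frac3{14}t_j$. So each move is possible, and heap $0$ always holds more than half of the total.

In any partition, the group without heap $0$ is the smaller one. Let $j$ be its least number. Its total is within $\frac3{14}t_j$ of $\frac32t_j$. As $\frac3{14}+\frac14<\frac12$, all integers within $\theta$ of this total lie in $[t_j,2t_j)$. ∎

Taking $A$ to be the set of all weights in Theorem 7 gives one function that is hard for all $F$ at once.

**Corollary 11.** *For every sufficiently large power of two $n$, there is a function of $n$ variables that has a Decision DNNF of size at most $n^{63}$ and the following property. If a Decision DNNF for it omits $q$ of the scales in $[4\log\log n,\ \log n-3]$, then its size is at least $n^{2q}$.*

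**The lower bound of Theorem 1.** Put $H=F\setminus G$ and $A=\Phi(H)$. The small circuit for $f_{n,A}$ is $G$-free, and every $F$-free circuit avoids $\Phi(H)$. By Theorem 7 and Lemma 10, the cost is at least
$$\tfrac2{63}\,|H\cap[4\log\nu,\ \nu-3]|$$
for every sufficiently large $\nu$.

For large $m$, the ranges given by $\nu=4m+7$ and $\nu=2^{m+1}$ together cover $[m,2^m]$. The cost is then at least $|H\cap[m,2^m]|/63$. For the remaining $m$ this cardinality is bounded by an absolute constant, and the cost is always at least $1$.

**The upper bound of Theorem 1.** As in [1], we remove a conjunction by evaluating its light input first and keeping the heavy one on a stack. Let $B$ be a $G$-free Decision DNNF of size $s$. We may assume $s\ge4$. Put $m=\lceil\log\log s\rceil$.

A *state* $(u,S,c)$ consists of a node $u$, a stack $S$ of nodes and a bit $c$, where all these nodes have pairwise disjoint variable sets. It stands for $c\wedge B_u\wedge\bigwedge_{v\in S}B_v$. Starting from $(\text{source},\emptyset,1)$, we implement the states as follows.

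1. If $u$ is a variable node, test its variable and replace $u$ by the corresponding child.
2. If $u$ is a sink, multiply $c$ by its value. Output $c$ if the stack is empty, and otherwise pop its top node to replace $u$.
3. If $u$ is a conjunction with weight outside $\Phi(F)$, take the conjunction of $(u'',\emptyset,1)$ and $(u',S,c)$.
4. If $u$ is a conjunction with scale in $F$ and below $m$, query $Var(u'')$, multiply $c$ by the value of $B_{u''}$, and replace $u$ by $u'$.
5. If $u$ is a conjunction with scale in $F$ and at least $m$, push $u'$ and replace $u$ by $u''$.

Each rule decreases the total size of the tree unfoldings of the nodes in a state, so the recursion terminates. By induction, each state is computed correctly by a node whose variables are exactly those of $u$ and $S$. (The bit $c$ ensures that no variable disappears after a rejection.) Rule 3 therefore keeps the weight of $u$, and the result is an $F$-free Decision DNNF.

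Consider the conjunctions responsible for the entries of one stack. Each lies at or below the light input of the previous one, so its weight is at most half the previous weight. Their scales are thus distinct elements of $H\cap[m,\log s]\subseteq H\cap[m,2^m]$. Hence there are $O(s^{\mathrm{dens}(H)+1})$ states.

Rule 4 queries fewer than $2^m<2\log s$ variables, so each state needs $O(s^2)$ nodes. The total size is $O(s^{\mathrm{dens}(H)+3})$. ∎

### 4.2 Proof of Theorem 3

**Thick sum sets of every order give infinite cost.** Fix $r$ and put $N=r2^r$. Take a thick sum set $\ell_1,\dots,\ell_R$ with total $L$, where $R\ge240r^2(N+1)$ is sufficiently large. Let $n$ be the power of two in $[2L,4L)$. Then $\theta=120r^2\log n$ satisfies $(N+1)\theta\le R\log L$.

Call the numbers $\ell_i-\theta$ with $i\le N$ *atoms*. A sum of $j\ge1$ atoms equals $\Sigma-j\theta$ for a subset sum $\Sigma$. All integers within $\theta$ of it therefore belong to $\Phi$. In particular, atoms are positive.

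When Chooser picks what remains of the initial heap, Cutter takes from it the sum of $2^r$ unused atoms. When Chooser picks another heap, Cutter divides its atoms into two equally numerous sets. This is possible for $r$ rounds.

In any partition, the group without the initial heap is a sum of atoms and is at most $L\le n/2$. So $\Phi$ is an $(n,r)$-trap. By Theorem 7, its cost is at least $7r/63$ for every $r$.

**A missing order gives finite cost.** Suppose $\Phi$ contains no thick sum set of order $r$, and let $B$ have size $s$. Insert redundant tests on the edges so that both children of a node $u$ testing $x$ have variable set $Var(u)\setminus\{x\}$. The size becomes $O(s^2)$. Fix an order of the variables, of which there are at most $s$.

A state is now a triple $(U,\sigma,c)$, where

- $U$ is a set of at most $3r$ nodes with pairwise disjoint variable sets;
- $\sigma$ assigns an initial segment of the variables of $U$, of length at most $2r\log s$;
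- $c$ is a bit.

It stands for $c\wedge\bigwedge_{u\in U}B_u|_\sigma$. The unassigned variables of $U$ are called *free*. Whenever $U$ changes, $\sigma$ is restricted to the remaining variables. We start from $(\{\text{source}\},\emptyset,1)$ and always use the first applicable rule.

1. If $U$ is empty, output $c$.
2. If some $u\in U$ has no free variable, multiply $c$ by $B_u|_\sigma$ and remove $u$.
3. If $|U|<3r$, pick $u\in U$. A conjunction is replaced by both children. A variable node is replaced by the appropriate child, after testing its variable if that variable is free.
4. If $|U|=3r$, split the state as follows.

Set aside the $r$ nodes with the most free variables, and divide the others into two groups of $r$. One group contains at most half of the variables assigned by $\sigma$. Apply the hypothesis to the numbers of free variables of its nodes. We obtain a nonempty subset $U_1$ with $\Sigma$ free variables and an integer $\ell\notin\Phi$ with $\Sigma-r\log s\le\ell\le\Sigma$. Since $1\notin\Phi$, we may take $\ell\ge1$.

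Query the first $\Sigma-\ell$ free variables of $U_1$. At each leaf, take the conjunction of the state for $U_1$, with the answers added to its assignment, and the state for $U\setminus U_1$. Both keep the bit $c$. The assignment of the first state is again an initial segment, of length at most $r\log s+r\log s$.

Termination and correctness follow as in Subsection 4.1, and the node for a state has exactly its free variables. The set $U\setminus U_1$ includes the $r$ nodes set aside, so it has at least $\Sigma$ free variables. Each new conjunction therefore has weight $\ell\notin\Phi$.

Given $U$, the assignment $\sigma$ is described by a string of at most $2r\log s$ bits. So there are $s^{O(r)}$ states, each needing $O(s^r)$ nodes. ∎

**Remark 1.** The set $\Phi$ of integers in $\bigcup_{j\ge1}[2^j,\,2^j+2^{\sqrt j}]$ has $n^{o(1)}$ elements below $n$, and its cost is infinite. Given $r$, put $j_{i+1}=\lfloor\sqrt{j_i}\rfloor-3$ and $\ell_i=2^{j_i}+2^{j_{i+1}+2}$ for $i\le r$, with $j_1$ sufficiently large. A subset sum with least index $i$ lies between $\ell_i$ and $2^{j_i}+2^{j_{i+1}+3}$. Also $r\log L\le r(j_1+1)\le2^{j_{r+1}}$. So these numbers form a thick sum set of order $r$.

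## 5 The cost for DNNFs and for CNFs of bounded treewidth

Both upper bounds in this section use one procedure. Take a family of items as in Lemma 5, and let the item equivalent to $B$ have $n$ variables. Discard from $F$ the scales above $\log n$, which cannot occur, and let $g$ be the length of the longest remaining run.

For $M\ge4$, let $t(M)$ be the largest power of two $t$ with $4t\le M$ and $\log t\notin F$. For $M<4$, let $t(M)=1$. Then $t(M)$ is nondecreasing and
$$M<2^{g+3}\,t(M).\tag{1}$$

The procedure acts on lists of items with pairwise disjoint variable sets, starting from the single item equivalent to $B$. It stops at lists with one variable. Given a list with $M\ge2$ variables, put $t=t(M)$ and take the shortest prefix with at least $\lfloor3t/2\rfloor$ variables.

- If this prefix has fewer than $2t$ variables, **split** the list into the prefix and the rest. Continue with each of them.
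- Otherwise **expand** the last item of the prefix. For each term of its expansion, continue with the list in which the item is replaced by the two factors of that term.

An expanded item has at least $2t-\lfloor3t/2\rfloor+1\ge t/2+1$ variables, so it does have an expansion. The procedure terminates because expansions lengthen a list without changing $M$, and splits decrease $M$.

**Lemma 12.** *Every list reached by the procedure has $O(g+1)$ items.*

*Proof.* Follow the steps leading to a list with $M$ variables and at least two items. Represent the initial item by the real segment $[0,n]$, and let each expansion divide a segment according to the sizes of the two factors. The list covers a segment $J$ of length $M$. Each of its items has a *parent*, the item whose expansion created it.

A parent expanded since the last split contains in its interior the point at distance $\lfloor3t(M)/2\rfloor-\frac12$ from the left end of $J$. A parent expanded earlier contains in its interior the point of the first split that followed its expansion. That point is not interior to $J$, while the parent overlaps $J$. So this parent contains an endpoint of $J$ in its interior.

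The parents are thus covered by three chains of nested segments. Along a chain, lengths fall by a factor of at least $4/3$. Every parent has length greater than $t(M)/2$, because $t$ is nondecreasing. It has length at most $4M$, because one of its factors is in the list. By (1), each chain has $O(g+1)$ members, and each member is the parent of at most two items. ∎

### 5.1 Proof of Theorem 2

**The upper bound.** Constant functions are trivial. Otherwise, create a gate for each reachable list, computing the conjunction of its items. A list with one variable $x$ becomes $x$, $\neg x$ or $x\vee\neg x$. A split becomes a conjunction, and an expansion becomes a disjunction over its terms.

The gate of a list has exactly the variables of that list. A split with $t=1$ has weight $1$. A split with $t\ge2$ leaves more than $2t$ variables outside the prefix, so its weight lies in $[t,2t)$. The circuit is therefore an $F$-free DNNF. It is a d-DNNF if $B$ is one. By Lemma 12, its size is $s^{O(g+1)}$.

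**The lower bound.** Let $a,\dots,a+g-1$ belong to $F$. As the cost is at least $1$, we may assume $g\ge64$. Put
$$h=\lfloor g/8\rfloor,\qquad \kappa=\lfloor(a+g)/4\rfloor-h.$$
Then $\kappa\ge h\ge8$ and $4\kappa\ge a+1$.

Take the complete ternary tree of height $h$. Give each vertex one upper and three lower *messages* in $\mathbb F_2^\kappa$. The upper message of an $i$-th child must equal the $i$-th lower message of its parent, so each edge carries a message of its own.

Each vertex has a *block* of $2^{4\kappa}$ variables, listing the values of all linear forms in its $4\kappa$ message bits. Let $\psi$ accept exactly the assignments that arise from a choice of messages. It has $n\le2^{4\kappa+4h}\le2^{a+g}$ variables.

The function $\psi$ has a d-DNNF of size $O(2^{4\kappa}n)=2^{O(\kappa)}$. For each vertex and each value of its upper message, take a disjunction over the lower messages. Each term conjoins the literals of the block with the appropriate gates of the children. It remains to show that an $F$-free DNNF for $\psi$ has size at least $2^{h(\kappa-4)}$, since this gives cost $\Omega(h)$ for both models.

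In such a DNNF all weights are below $2^a$, which is at most half a block. Fix a satisfying assignment and a certificate that it satisfies. Changing one variable always falsifies $\psi$, so the certificate contains a literal of every variable. By decomposability, $Var(u)$ is then the set of variables below $u$ in the certificate, for each of its gates $u$.

Along the heavy path, the set $Y=Var(u)$ thus shrinks from all variables to one, losing less than half a block per step. Call a vertex *inside* if at least a quarter of its block is in $Y$, and *outside* if at least a quarter is not. At any time each vertex is at least one of these, and at some time it is both. An edge is *crossing* if one end is inside and the other outside.

We claim that each complete subtree of height $i$ has, at some time, an inside vertex, an outside vertex and $i$ crossing edges. This is the usual three-subtree argument [5, 12]. The case $i=0$ was just noted.

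For the induction step, order the three child subtrees by their times, and consider the middle time. The first subtree still has an outside vertex, and the third already has an inside vertex. The path between them contains a crossing edge and avoids the middle subtree. This proves the claim.

Hence the certificate contains a gate $u$ with $h$ crossing edges. View the variables as linear forms in the message bits. A quarter of a block spans a subspace of codimension at most $2$ among the forms of its vertex. So each crossing edge gives $\kappa-4$ independent forms in its own message that are spanned both by $Y$ and by the complement of $Y$.

Take two assignments with satisfied certificates through $u$. Combining the first on $Y$ with the second outside $Y$ gives a satisfying assignment, by exchanging the parts of the certificates below $u$. All these $h(\kappa-4)$ independent forms therefore agree on the two assignments. Thus $u$ serves at most a $2^{-h(\kappa-4)}$ fraction of the satisfying assignments. Every satisfying assignment is served by such a gate, and the bound follows. ∎

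### 5.2 Proof of Theorem 4

**The size bound.** We may assume that there is no empty clause. Root a tree decomposition of width $k$, and let $\beta_x$ be the topmost bag containing the variable $x$. Each clause is contained in $\beta_x$ for one of its variables $x$. Assign the clause to that variable.

Attach a leaf with bag $\beta_x$ for each $x$. By copying bags, deleting other leaves and suppressing nodes with one child, we obtain a binary tree whose leaves are the variables.

For a variable $y$, let $\Lambda(y)=\{x:y\in\beta_x\}$, and note that $y\in\Lambda(y)$. For a set $X$ of variables, let $\partial X$ consist of those $y$ for which $\Lambda(y)$ meets both $X$ and its complement. Then:

- $X\setminus\partial X=\{y:\Lambda(y)\subseteq X\}$;
- the clauses assigned to $X$ use only variables of $X\cup\partial X$;
- $|\partial X|\le k+1$ if $X$ is the set of leaves of a subtree;
- both $\partial(X\cup X')$ and $\partial(X\setminus X')$ are contained in $\partial X\cup\partial X'$.

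Regard the binary tree as a tree of conjunctions and run the procedure on it. Every expansion has one term, so the splits form a recursive bipartition of the variables, with $2n-1$ sets in all. By Lemmas 5 and 12, all these sets satisfy $|\partial X|\le b$ for some positive $b=O(k(1+g(\log n)))$.

For each such $X$, each assignment $a$ of $\partial X$ and each bit $c$, we build a node $[X,a,c]$. It has variable set exactly $X\setminus\partial X$, and computes the conjunction of $c$ with the clauses assigned to $X$, restricted by $a$. For a singleton this takes at most one test.

Suppose $X$ is split, with parameter $t$, into the prefix $X_1$ and the rest $X_2$. Then $X\setminus\partial X$ is the disjoint union of
$$X_1\setminus\partial X_1,\qquad X_2\setminus\partial X_2,\qquad D=(\partial X_1\cup\partial X_2)\setminus\partial X.$$
Query $D$. Together with $a$, the answers give assignments $a_1$ of $\partial X_1$ and $a_2$ of $\partial X_2$.

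If $t\ge2b$, take the conjunction of $[X_1,a_1,c]$ and $[X_2,a_2,c]$. Both have at least $3t/2-b\ge t$ variables, and the first has fewer than $2t$. The weight therefore lies in $[t,2t)$ and is permitted.

If $t<2b$, query the fewer than $4b$ variables of $X_1\setminus\partial X_1$. Multiply $c$ by the value of the clauses assigned to $X_1$, and continue with $[X_2,a_2,c]$.

The node for the set of all variables, with $c=1$, represents the CNF. The circuit is $F$-free and has size $2^{O(b)}n$.

**The characterization.** If $g(m)=o(m)$, this size is at most $n^2$ once $n$ is large enough in terms of $k$. This gives a bound $\phi(k)n^2$.

Otherwise there are $0<\varepsilon<1$ and arbitrarily large $m$ such that $F$ contains all integers in $((1-\varepsilon)m,\,m]$. We use Theorem 7 and Proposition 2 of [12]. For fixed $0<\alpha<1$, sufficiently large $k$, and all $h$ sufficiently large in terms of $k$ and $\alpha$, they give a CNF with $n=k(3^{h+1}-1)/2$ variables and primal treewidth below $2k$. Every Decision DNNF for this CNF with all weights at most $n^\alpha$ has size $n^{\Omega((1-\alpha)\sqrt k)}$.

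Choose $h$ with $2^{m-2}<n\le2^m$. All weights of an $F$-free circuit on $n$ variables are below $2^{(1-\varepsilon)m+1}$, which is at most $n^{1-\varepsilon/2}$ for large $m$. The lower bound applies with $\alpha=1-\varepsilon/2$ and excludes size $\phi(k)n^{O(1)}$. ∎

## 6 Conclusion

In a DNNF or a d-DNNF, conjunctions can be moved to a nearby scale at polynomial cost. In a Decision DNNF they cannot: each omitted scale between $4\log\log n$ and $\log n-3$ can cost a further factor of $n^2$. Since d-DNNFs behave like DNNFs, determinism alone does not cause this difference. It comes from the requirement to branch on a variable.

Three questions remain. First, Theorem 3 decides whether an arbitrary set of weights has finite cost for Decision DNNFs, but does not determine the cost up to a constant factor. Is the cost governed by the number of rounds that Cutter can survive in a game like that of Definition 1?

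Second, which arbitrary sets of weights have finite cost for DNNFs? Our procedure needs permitted intervals of constant relative width. It does not cover, for instance, the case where only powers of two are permitted.

Third, the decomposition of our hard function depends on its input. Does the lower bound of Theorem 1 still hold when the given Decision DNNF is structured, that is, when all its conjunctions follow one fixed recursive partition of the variables?

## A Proof of Lemma 5

The first part of the proof is the gate quotient construction of [14], with degree replaced by the number of variables as in [9, 6].

Eliminate the constants of $B$. Then make $B$ *smooth* by conjoining gates $x\vee\neg x$ where necessary, so that both inputs of each disjunction have the same variables [4]. This preserves determinism and increases the size polynomially. Every gate is now satisfiable. Write $|u|$ for $|Var(u)|$ and $[u]$ for $B_u$.

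Suppose $v$ lies on the heavy path of some certificate of the gate $u$. Define the function $[u:v]$ on $Var(u)\setminus Var(v)$ as follows. It accepts an assignment if, for some such certificate, the assignment satisfies all leaves outside the part rooted at $v$. Call the functions $[u]$ and $[u:v]$ *basic*.

Along a heavy path the number of variables is unchanged at disjunctions and decreases at conjunctions. It therefore passes a given threshold at exactly one conjunction. For basic functions with at least two variables this gives
$$[u]=\bigvee_{w:\ |w|>|u|/2\ge|w'|}[u:w]\wedge[w']\wedge[w''],\tag{2}$$
$$[u:v]=\bigvee_{w:\ |w|>(|u|+|v|)/2\ge|w'|}[u:w]\wedge[w':v]\wedge[w''],\tag{3}$$
where $w$ ranges over the conjunctions for which the quotients are defined.

If $B$ is a d-DNNF, the terms of (2) are mutually exclusive because satisfied certificates are unique. The same holds for (3), as one sees by extending an assignment with a satisfying assignment of $v$.

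Every factor in (2) and (3) has at most half as many variables as the left-hand side, except possibly $[w'']$ in (3). If that factor is larger, expand it by (2). Factors without variables equal $1$ and are dropped. Thus each basic function with at least two variables is a disjunction of $s^{O(1)}$ terms. Each term has at most five basic factors, which partition the variables and hold at most half of them each.

Let the items be the conjunctions of one to four basic functions on pairwise disjoint nonempty variable sets. Consider an item with $M\ge2$ variables. If one of its factors has more than $M/2$ variables, expand that factor as above. Every resulting term has at most eight factors, each with at most $M/2$ variables.

Sort the factors of a term by decreasing size, and deal them alternately into two groups. Each group has at most four factors. The sizes of the groups differ by at most the size of the largest factor, so each group has at least $M/4$ variables. This is the required expansion, and its terms are mutually exclusive if $B$ is a d-DNNF.

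Finally, a tree of conjunctions over distinct variables needs no preprocessing and has only one certificate. This gives the last statement of the lemma. ∎
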